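# Sharp Bounds on the Value of a Bounded Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Helmbold and Panizza introduced a game in which a learner predicts $T$ labels with the help of $N$ experts, one of them perfect, and may request at most $L$ of the labels. They expressed its value as a recurrence and left a matching pair of explicit bounds open. We show that the value lies between $k\frac{T-L}{L+2}$ and $(k+\frac32)\frac{T-L}{L+2}$, where $k$ is the radius of the largest Hamming ball in $\{0,1\}^{L+2}$ with at most $N$ points. We also determine, to within an absolute constant factor, how many experts are needed to force any given value. These bounds refute a conjecture of Helmbold and Panizza. When the experts are measured by their Littlestone dimension rather than their number, we obtain an exact closed form.

## 1 INTRODUCTION

If a teacher will answer only $L$ questions, how many mistakes must the cleverest student still make? Helmbold and Panizza [HP97] posed this question as a game. A learner predicts $T$ binary labels, one at a time, using the advice of $N$ experts, one of which is always right. The learner sees a label only by requesting it, and may make at most $L$ requests. The value $v(N,T,L)$ is the minimax expected number of mistakes on the trials without a request.

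The main result of [HP97] is an optimal strategy driven by a recurrence for $v$, which can be tabulated in $O(N^3)$ time. The recurrence does not reveal how large $v$ is. Helmbold and Panizza proved an explicit lower bound, conjectured that it is tight to within a factor of two, and asked for a matching upper bound.

We answer their question. Let $T>L$ and $N\le 2^{L+1}$; for larger $N$ the value is simply $(T-L)/2$. If $k$ is the largest integer with $\sum_{j\le k}\binom{L+2}{j}\le N$, then

$$k\,\frac{T-L}{L+2}\;\le\; v(N,T,L)\;<\;\Big(k+\frac32\Big)\frac{T-L}{L+2}.$$

A second theorem describes how the value moves from one integer $k$ to the next. Together the two theorems give the following picture for large $L$.

- For polynomially many experts the value is a staircase. If $N=L^{\alpha}$ and $\alpha>1$ is not an integer, then $v\sim\lfloor\alpha\rfloor (T-L)/L$.
- For superpolynomially many experts, $v\sim (T-L)\,h^{-1}\big(\frac{\lg N}{L+2}\big)$, where $h$ is the binary entropy.
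- A single explicit formula is within a factor $33/32+o(1)$ of the value for all $L+3\le N\le 2^{L+1}$.

In particular the conjecture is false: the value can exceed the earlier lower bound by a factor of order $\log N$.

The closest earlier bounds are in [HP97] itself. For the easier game that limits only the *expected* number of requests, that paper proves an upper bound of $(T-L)(\lg N)/L$. It sketches an implicit refinement that saves a logarithmic factor, and gives a lower bound of order $T/L$. Cesa-Bianchi, Lugosi and Stoltz [CBLS05] later removed the perfect expert and found the minimax regret to be of order $T\sqrt{(\log N)/L}$. With a perfect expert, their small-loss bound is $T/L$ times a logarithmic factor. Gangrade *et al.* [GKCS21] obtain related rates for experts that may abstain. Castro, Hellström and van Erven [CHE23] reduce the request probabilities while keeping the guarantees of full information. To our knowledge, no earlier work gives matching explicit bounds on $v(N,T,L)$ throughout its range, or its leading constant.

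Binomial sums have a long history in this area. They are the weights of the binomial weighting algorithm [CBFHW96], and they arise in the trade-off between mistakes and abstentions [SZB10, ZC16]. In those models the learner is deterministic and sees every label, so the mistake count is an integer and Pascal's rule can be applied directly. Here the learner is randomized and never sees its mistakes, and the adversary can divide the value between the two labels in fractional amounts. Our main tool is a convex interpolation of the binomial sums that controls all such divisions at once.

Section 2 fixes the model and Section 3 reduces the game to a recurrence without the time parameter. Section 4 contains the new results. Two longer inductions are in the appendices.

## 2 NOTATION AND MODEL

Let $H$ be a nonempty class of $\{0,1\}$-valued functions on a set of instances. Each trial $t=1,\dots,T$ has three steps.

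1. The adversary, knowing the past, picks an instance $z_t$ and a label $y_t$. The whole sequence must remain consistent with some member of $H$.
2. The learner sees $z_t$ and makes a prediction $\hat y_t$.
3. The learner decides whether to request $y_t$.

The learner may randomize, but it may never make more than $L$ requests. As in [HP97], a *mistake* is a trial with $\hat y_t\ne y_t$ and no request, while the *total error* counts all trials with $\hat y_t\ne y_t$. We write $v(H,T,L)$ for the minimax expected number of mistakes. We assume $T>L$ throughout, since otherwise the value is zero.

The game with $N$ experts is the case where the instances are advice vectors in $\{0,1\}^N$ and $H$ consists of the $N$ coordinates. Its value is $v(N,T,L)$.

The *version space* $V\subseteq H$ is the set of functions that agree with all requested labels. An instance *splits* $V$ if both labels occur on it, and it then divides $V$ into two *parts*.

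We write $B(s,k)=\sum_{j=0}^{k}\binom sj$, with $B(s,-1)=0$. The symbol $\lg$ denotes the binary logarithm, and $h^{-1}:[0,1]\to[0,\frac12]$ is the inverse of the binary entropy.

## 3 PROPERTIES OF THE GAME

For experts, the value and the request probability in this section are due to Helmbold and Panizza [HP97, Lemma 5 and Theorems 8, 12, 13]. We give short proofs because we need them for general classes and for upper estimates of the value.

For $a,b\in[0,\frac12]$ let
$$F(a,b)=\frac{a}{1+a-b}.$$
This function is nondecreasing in each argument. If $b\le a$ and $w=F(a,b)$, then
$$w=(1-w)a+wb,\qquad b\le w\le a. \tag{1}$$

For $s\ge2$ and nonempty $V\subseteq H$, define $w_s(V)$ as follows. If $|V|=1$ then $w_s(V)=0$. Otherwise $w_2(V)=\frac12$, and for $s\ge3$, $w_s(V)$ is the maximum of $F(a,b)$ over all splits of $V$, where $a\ge b$ are the values of $w_{s-1}$ on the two parts. The maximum exists because $w_{s-1}$ takes finitely many values. The index $s$ will always be the number of remaining requests plus two.

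Call a family $u_s(V)\in[0,\frac12]$ *admissible* if it satisfies two conditions:

- $u_2(V)=\frac12$ whenever $|V|\ge2$.
- For $s\ge3$ and every split of $V$, we have $u_s(V)\ge F(a,b)$, where $a\ge b$ are the values of $u_{s-1}$ on the parts.

**Strategy $S(u)$.** Suppose that $t$ trials and $\ell$ requests remain.

- If the version space is unanimous, follow it and make no request.
- Otherwise, if $\ell=0$, predict with a fair coin.
- Otherwise let $a\ge b$ be the values of $u_{\ell+1}$ on the parts. Predict with the part of value $a$, breaking ties toward the larger part. Request the label with probability $1$ if $t\le\ell$, and with probability $p=1/(1+(t-\ell)(a-b))$ if $t>\ell$.

**Lemma 1** *If $u$ is admissible, then $S(u)$ makes at most $(T-L)\,u_{L+2}(H)$ mistakes in expectation.*

**Proof.** Put $d=t-\ell$ and $w=u_{\ell+2}(V)$. We show by induction on $t$ that the expected number of further mistakes is at most $w\max(d,0)$. This is immediate if $d\le0$, if $\ell=0$, or if the version space is unanimous.

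In the remaining case, the inductive bounds after a right and a wrong prediction are
$$pda+(1-p)(d-1)w\qquad\text{and}\qquad pdb+(1-p)\big(1+(d-1)w\big).$$
Since $1-p=pd(a-b)$, both equal $pd\,[a+(d-1)(a-b)w]$. Admissibility gives $a\le w(1+a-b)$, so this is at most $pdw\,[1+d(a-b)]=dw$. □

The matching adversary follows a random branch of a tree, a device also used in the full information setting [FHMM23].

**Lemma 2** *For every class $H$, $\;v(H,T,L)=(T-L)\,w_{L+2}(H)$.*

**Proof.** The upper bound is Lemma 1 with $u=w$.

For the lower bound, the adversary draws a chain $H=V_0\supseteq\dots\supseteq V_{L+1}$ before play. For $j=0,\dots,L$ put $W_j=w_{L+2-j}(V_j)$.

- If $|V_j|=1$, let $z^{(j)}$ be any instance and let $V_{j+1}=V_j$.
- If $|V_j|\ge2$ and $j<L$, let $z^{(j)}$ attain the maximum defining $W_j$. Let $V_{j+1}$ be the part of value $b$ with probability $W_j$, and the other part otherwise.
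- If $|V_j|\ge2$ and $j=L$, let $z^{(j)}$ be any splitting instance, and choose a part with a fair coin.

The adversary labels all trials by a fixed member of $V_{L+1}$. It presents $z^{(j)}$ for as long as exactly $j$ requests have been made.

By (1), $W_0,\dots,W_L$ is a martingale. Given $V_0,\dots,V_j$, any guess at the label of $z^{(j)}$ is wrong with probability at least $W_j$.

Fix the learner's coins. There are at least $T-L$ trials without a request. For $i\le T-L$, let $J$ be the number of requests made before the $i$th such trial. The event $J=j$, and the prediction on that trial when this event occurs, are determined by $V_0,\dots,V_j$. So $J$ is a bounded stopping time, and the trial is a mistake with probability at least $\mathbf E\,W_J=W_0$. Summing over $i$ and averaging over the coins proves the lemma. □

For experts every split is available. By induction, $w_s(V)$ depends only on $n=|V|$ and is nondecreasing in $n$. For $s\ge3$ and $n\ge2$,
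$$w_s(n)=\max_{1\le i\le n/2}F\big(w_{s-1}(n-i),\,w_{s-1}(i)\big). \tag{2}$$
Three more inductions on $s$ give
$$w_s(n)=0\ \text{ for } n<s,\qquad w_s(s)\ge 1/s,\qquad w_s(2^{s-1})=\tfrac12. \tag{3}$$
The first uses $F(0,0)=0$, the second the split $i=1$, and the third the even split.

For $w\in[0,\frac12]$, let $n_s(w)$ be the least $n\ge1$ with $w_s(n)\ge w$. By (2),
$$n_s\big(F(a,b)\big)\le n_{s-1}(a)+n_{s-1}(b)\qquad (s\ge3,\ 0\le b\le a\le\tfrac12). \tag{4}$$

## 4 SHARP BOUNDS FOR A BOUNDED NUMBER OF LABELS

### 4.1 VALUE OF THE GAME

Throughout this subsection $s=L+2$. Our first main result locates the value for all parameters.

**Theorem 3** *Let $T>L\ge0$ and $1\le N\le2^{L+1}$. Let $k$ be the largest integer with $B(s,k)\le N$. Then*
$$k\;\le\;\frac{s}{T-L}\,v(N,T,L)\;<\;k+\frac32 .$$

The second result resolves the value between consecutive integers. Let $N_s(x)=n_s(x/s)$. By Lemma 2, this is the least number of experts for which the value is at least $(T-L)x/s$. By (3), $N_s(x)=s$ for $0<x\le1$.

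**Theorem 4** *For each $\varepsilon>0$ there is a constant $R_\varepsilon$ with the following property. For all integers $s\ge2$ and $k\ge1$, and all real $x$ with $k\le x\le\min(k+1,s/2)$, put $\tau=(k+1)(1-k/x)\in[0,1]$. Then*
$$N_s(x)\;\ge\;(1-\varepsilon)\,\tau^2\binom{s}{k+1}-R_\varepsilon\binom sk, \tag{5}$$
$$N_s(x)\;\le\;\Big(\frac{k+1}{x}\Big)^{k-1}\tau^2\binom{s}{k+1}+42\,B(s,k). \tag{6}$$
*Moreover, with absolute implied constants,*
$$N_s(x)=\Theta\Big(B(s,k)+(x-k)^2\binom{s}{k+1}\Big). \tag{7}$$

**Corollary 5** *Let $L\to\infty$, with $T>L$ and $L+3\le N\le2^{L+1}$ varying arbitrarily. Let $k$ be as in Theorem 3, and put*
$$\rho=\frac{N}{B(s,k+1)},\qquad \hat v=\frac{T-L}{L+2}\cdot\frac{k(k+1)}{k+1-\sqrt\rho}.$$

*(a) We have $1-o(1)\le \hat v/v(N,T,L)\le\frac{33}{32}+o(1)$. The ratio tends to $1$ if $k=1$, if $k\to\infty$, if $\rho\to0$, or if $\rho\to1$.*

*(b) If $N=L^{\alpha+o(1)}$ for a fixed non-integer $\alpha>1$, then $v(N,T,L)\sim\lfloor\alpha\rfloor(T-L)/L$.*

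*(c) If $\log N/\log L\to\infty$, then $v(N,T,L)\sim(T-L)\,h^{-1}\big((\lg N)/s\big)$.*

For $L+1<N\le2^L$, the lower bound of [HP97, Theorem 10] is $(T-L)/(\sigma+3)$, where $\sigma$ is the least integer with $2^{L-\sigma}<N-\sigma<2^{L+1-\sigma}$. Take $N=2^m$ and $L=2m$ with $m\ge4$. That bound is then $(T-L)/(m+4)$. By part (c), the value is asymptotic to $h^{-1}(\frac12)(T-L)\approx0.11\,(T-L)$. So the conjectured factor of two cannot be replaced by any constant.

### 4.2 A LOWER BOUND ON THE VALUE OF THE GAME

The basic adversary draws the labels without replacement from an urn holding $j$ ones and $s-j$ zeros.

**Lemma 6** *If $s\ge2$, $j\ge0$ is an integer and $0\le w\le\min(j/s,\frac12)$, then $n_s(w)\le B(s,j)$.*

**Proof.** The case $j=0$ is trivial. If $j\ge s/2$, then $n_s(w)\le2^{s-1}\le B(s,j)$ by (3). Otherwise $1\le j\le(s-1)/2$, and
$$F\Big(\frac{j}{s-1},\frac{j-1}{s-1}\Big)=\frac js .$$
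By (4) and induction on $s$, $\;n_s(w)\le B(s-1,j)+B(s-1,j-1)=B(s,j)$. □

To reach values between $k/s$ and $(k+1)/s$, the adversary starts with an urn that has too few zeros. It changes to the urn of Lemma 6 later, when few experts are needed for that. Appendix A uses this idea to prove (6).

### 4.3 AN UPPER BOUND AND AN EXPLICIT PREDICTION STRATEGY

For an integer $s\ge0$ and real $x,y$, define
$$C_s(y)=\frac{s!}{\Gamma(y+1)\,\Gamma(s-y+1)},\qquad \Phi_s(x)=\int_{-\infty}^{x}C_s(y)\,dy .$$
The function $C_s$ is symmetric about $s/2$. It is positive and log-concave on $(-1,s+1)$, because $\Gamma$ is log-convex. Hence $\Phi_s$ is increasing and convex on $[-1,s/2]$.

For $s\ge1$, the identity $\Gamma(y+1)=y\Gamma(y)$ gives
$$C_{s-1}(y)=\frac{s-y}{s}\,C_s(y),\qquad C_{s-1}(y-1)=\frac ys\,C_s(y). \tag{8}$$
Since $C_0(y)=\sin(\pi y)/(\pi y)$ has improper integral $1$ over the line, all the integrals converge, and
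$$\Phi_s(x)=\Phi_{s-1}(x)+\Phi_{s-1}(x-1). \tag{9}$$
It follows that $\Phi_s(\infty)=2^s$, a special case of an integral of Ramanujan [Ram20]. By symmetry, $\Phi_s(s/2)=2^{s-1}$.

**Lemma 7** *We have $\Phi_s(0)\le1$, and $\Phi_s(j+\frac12)\ge B(s,j)$ for every integer $j$ with $-1\le j\le(s-1)/2$.*

**Proof.** For $z>0$, the reflection formula gives $C_s(-z)=g(z)\sin\pi z$, where
$$g(z)=\frac{s!}{\pi\, z(z+1)\cdots(z+s)} .$$
The function $g$ is positive, decreasing and convex, and both $g$ and $g'$ vanish at infinity.

Splitting the integral into unit intervals shows that $\Phi_s(-1)=\int_1^\infty g(z)\sin\pi z\,dz\le0$. On $[-1,0]$ we have $C_s\le C_s(0)=1$. Hence $\Phi_s(0)\le1$.

Two integrations by parts give
$$\Phi_s(-\tfrac12)=\frac1{\pi^2}\int_{1/2}^\infty(1-\sin\pi z)\,g''(z)\,dz\ge0,$$
which is the case $j=-1$. For $j=(s-1)/2$ both sides equal $2^{s-1}$. The other cases follow from (9) by induction on $s$. □

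The next lemma is the key step. It says that when experts are counted by $\Phi$, no split is cheaper for the adversary than a draw from an urn.

**Lemma 8** *For $s\ge3$ and $0\le b\le a\le\frac12$,*
$$\Phi_s\big(sF(a,b)\big)\le\Phi_{s-1}\big((s-1)a\big)+\Phi_{s-1}\big((s-1)b\big).$$

**Proof.** Put $m=s-1$, $\alpha=ma$, $\beta=mb$ and $x=sF(a,b)\le s/2$. Let
$$q=\frac{x}{s-x}=\frac{a}{1-b}\in[0,1].$$
Subtracting $x=q(s-x)$ from $\alpha=q(m-\beta)$, and using (8), we get
$$\alpha-x=-q(\beta-x+1),\qquad C_m(x-1)=q\,C_m(x). \tag{10}$$
By (9), we must show that
$$\Delta=\Phi_m(\alpha)-\Phi_m(x)+\Phi_m(\beta)-\Phi_m(x-1)\ge0 .$$

Suppose first that $x\le m/2$. All four arguments then lie in $[-1,m/2]$, where $\Phi_m$ is convex. By (10),
$$\Delta\ge C_m(x)(\alpha-x)+C_m(x-1)(\beta-x+1)=0 .$$

Now suppose that $m/2<x\le s/2$. Then $\alpha<x$, so $\delta=\beta-x+1$ is positive, and
$$\Delta=\int_0^\delta\big[C_m(x-1+z)-q\,C_m(x-qz)\big]\,dz .$$
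For $0\le z\le\delta$,
$$\frac{C_m(x-qz)}{C_m(x)}=\frac{C_m(m-x+qz)}{C_m(m-x)}\le\frac{C_m(x-1+qz)}{C_m(x-1)}\le\frac{C_m(x-1+z)}{C_m(x-1)} .$$
The equality is symmetry. The first inequality is log-concavity, since $m-x\ge x-1$. The second is monotonicity, since $q\le1$ and $x-1+z\le\beta\le m/2$. By (10), the integrand is nonnegative. □

Now define, for a version space of $n$ experts,
$$u_s(n)=\max\{u\in[0,\tfrac12]:\ \Phi_s(su)\le n\}.$$
The set is nonempty by Lemma 7. Since $\Phi_2(1)=2$, we have $u_2(n)=\frac12$ for $n\ge2$. If $a\ge b$ are the values of $u_{s-1}$ on the parts of a split of $n$ experts, Lemma 8 gives $\Phi_s(sF(a,b))\le n$. So $u$ is admissible. Lemmas 1 and 2 now give $w_s(n)\le u_s(n)$, that is,
$$\Phi_s\big(s\,w_s(n)\big)\le n. \tag{11}$$

**Proof of Theorem 3.** By Lemma 2, the quantity to be bounded is $s\,w_s(N)$. Since $B(s,k)\le2^{s-1}$, we have $k<s/2$, and Lemma 6 gives $s\,w_s(N)\ge k$.

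For the upper bound it suffices to show that $s\,u_s(N)<k+\frac32$. This is trivial if $k+\frac32>s/2$. Otherwise Lemma 7 gives $\Phi_s(k+\frac32)\ge B(s,k+1)>N$, and the claim follows because $\Phi_s$ is increasing. □

The proof shows that the strategy $S(u)$ attains the upper bound of Theorem 3. It needs no table: on each trial it inverts one explicit increasing function at the sizes of the two parts.

### 4.4 THE VALUE BETWEEN CONSECUTIVE INTEGERS

**Proof of Theorem 4.** Inequalities (6) and (5) are proved in Appendices A and B. We derive (7) from them.

We have $x-k\le\tau\le2(x-k)$ and $((k+1)/x)^{k-1}<e$. So (6) gives the upper bound in (7).

For the lower bound let $R=R_{1/2}$. By (11) and Lemma 7,
$$N_s(k)\ge\Phi_s(k-\tfrac12)\ge B(s,k-1).$$
For $k\ge2$, apply (5) with $k-1$ in place of $k$ and with $\tau=1$. This gives
$$\binom sk\le2N_s(k)+2R\binom s{k-1}\le(2+2R)N_s(k).$$
Hence $B(s,k)\le(3+2R)N_s(x)$. This also holds for $k=1$, since $N_s(1)=s$. Finally, (5) gives
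$$\tau^2\binom{s}{k+1}\le2N_s(x)+2R\,B(s,k)=O\big(N_s(x)\big).\qquad\square$$

**Proof of Corollary 5.** (a) Put $x=s\,w_s(N)$. By passing to subsequences, we may assume that either $k\to\infty$, or $k$ is constant and $x\to x_0$, $\rho\to\rho_0$. In the first case Theorem 3 gives $\hat v/v\to1$.

In the second case $k\le x_0\le k+1$. Indeed, if $x_0>k+1$, then (7) would give $N=\Omega(s^{k+2})$, whereas $N<B(s,k+1)$. Put $\tau_0=(k+1)(1-k/x_0)$, so that $x_0=k(k+1)/(k+1-\tau_0)$. We claim that
$$\tau_0\le\sqrt{\rho_0}\le\tau_0\Big(1+\frac{1-\tau_0}{k}\Big)^{(k-1)/2}. \tag{12}$$
Note that $B(s,k)=o\big(\binom s{k+1}\big)$. The left inequality follows from $N\ge N_s(\min(x,k+1))$ and (5), by letting $\varepsilon\to0$. The right one is trivial if $\tau_0=1$. Otherwise, for each $x'\in(x_0,k+1]$ we eventually have $N<N_s(x')$. Apply (6) and let $x'$ decrease to $x_0$.

The limit of $\hat v/v$ is
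$$1+\frac{\sqrt{\rho_0}-\tau_0}{k+1-\sqrt{\rho_0}}\;\in\;\Big[1,\ 1+\frac{\sqrt{\rho_0}-\tau_0}{k}\Big].$$
So it suffices to show that $\sqrt{\rho_0}-\tau_0\le k/32$. We use (12).

- For $k=1$ the difference is zero.
- For $k=2$ it is at most $\tau_0(1-\tau_0)/4\le1/16$.
- For $k\ge3$, convexity bounds it by $\tau_0(1-\tau_0)D_k\le D_k/4$, where $D_k=(1+1/k)^{(k-1)/2}-1$. Here $D_k\le k/8$, because $D_3=\frac13$, $D_4<0.4$, $D_5=0.44$, and $D_k<\sqrt e-1<\frac34$ for all $k$.

If $\rho_0=0$, then (12) forces $\tau_0=0$. If $\rho_0=1$, it forces $\tau_0=1$, since $\tau e^{(1-\tau)/2}<1$ for $\tau<1$. In both cases the limit is $1$.

(b) Here $k=\lfloor\alpha\rfloor$ for large $L$, and $\rho\to0$. Apply (a).

(c) Since $N<(s+1)^{k+1}$, we have $k\to\infty$, so $v\sim(T-L)k/s$ by Theorem 3. The standard estimates
$$\frac{2^{s\,h(k/s)}}{s+1}\le B(s,k)\le2^{s\,h(k/s)},\qquad B(s,k+1)\le(s+1)B(s,k)$$
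give $s\,h(k/s)=\lg N+O(\log s)\sim\lg N$. The function $h^{-1}$ preserves asymptotic equivalence, since it is continuous and $h^{-1}(y)\sim y/\lg(1/y)$ as $y\to0$. □

**Remark.** For experts, $S(w)$ predicts with a majority of the version space on every trial with a request. So it errs on at most $\lg N$ of those trials, and the minimax total error lies between $v$ and $v+\lg N$. Since $\lg N<(k+1)\lg(s+1)$, Corollary 5 also holds for the total error whenever $T/(L\log L)\to\infty$.

### 4.5 CLASSES OF BOUNDED LITTLESTONE DIMENSION

The recurrence can be solved exactly when a class is measured by its Littlestone dimension [Lit88]. We use three standard facts. The dimension of a nonempty class is zero exactly when the class is a singleton. It does not increase on passing to a subclass. If it is finite, then at least one part of every split has smaller dimension.

**Theorem 9** *For $d\ge0$ and $T>L\ge0$, the maximum of $v(H,T,L)$ over all classes $H$ of Littlestone dimension at most $d$ is*
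$$(T-L)\,\frac{B(L,d-1)}{B(L+1,d)} .$$

**Proof.** Let $W(d,\ell)=B(\ell,d-1)/B(\ell+1,d)$. Then $W(0,\ell)=0$, and $W(d,0)=\frac12$ for $d\ge1$. For $d,\ell\ge1$, Pascal's rule gives
$$1-W(d-1,\ell-1)=\frac{B(\ell-1,d-1)}{B(\ell,d-1)},$$
and therefore
$$F\big(W(d,\ell-1),W(d-1,\ell-1)\big)=\frac{B(\ell,d-1)}{B(\ell,d-1)+B(\ell,d)}=W(d,\ell). \tag{13}$$
By (13) and induction on $\ell$, $W(d,\ell)$ lies in $[0,\frac12]$ and is nondecreasing in $d$.

We show by induction on $\ell$ that $w_{\ell+2}(V)\le W(d,\ell)$ whenever $V$ has dimension at most $d$. The cases $d=0$ and $\ell=0$ are clear. Otherwise, in any split the larger value of $w_{\ell+1}$ is at most $W(d,\ell-1)$ and the smaller is at most $W(d-1,\ell-1)$. Now apply (13).

For equality, let $H_{d,\ell}$ consist of the functions on at least $\ell+1$ points that take the value $1$ at most $d$ times. Its dimension is at most $d$, and equality is clear for $d=0$ or $\ell=0$. Otherwise any point splits it into copies of $H_{d,\ell-1}$ and $H_{d-1,\ell-1}$. So (13) and induction give $w_{\ell+2}(H_{d,\ell})=W(d,\ell)$. Lemma 2 completes the proof. □

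## 5 CONCLUSIONS

Measured in units of $(T-L)/(L+2)$, the value of the label efficient game is the radius of a Hamming ball of size $N$, up to an additive error below $3/2$. The number of experts needed to force a given value is determined up to an absolute constant factor. For a given Littlestone dimension, the worst-case value is a ratio of two binomial sums.

We have not found an exact closed form for $N$ experts. The leading constant is also undetermined when $N=\Theta(L^j)$ for an integer $j\ge3$, where our bounds differ by a factor of at most $33/32+o(1)$. Finally, our adversaries react to the learner's requests, as the game of [HP97] allows. It would be interesting to know how much of the staircase survives when the sequence is fixed in advance.

## APPENDICES

### A Proof of Inequality (6)

Let $e_k=(1+1/k)^k$, which increases to $e$. A binomial coefficient with a real upper entry denotes the usual polynomial, and it is zero when the lower entry is $-1$.

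We first show that for integers $k\ge1$ and $s$, and real $c\ge3$ with $s\ge(k+1)c$,
$$n_s\Big(\frac{k}{s-c}\Big)\le B(s,k)+e_k(c+2)^2\binom{s-c}{k-1}. \tag{14}$$
The hypotheses imply $k/(s-c)\le(k+1)/s\le\frac13$. Fix $c$ and use induction on $s$, for all $k$ at once.

Suppose that $s-1\ge(k+1)c$. Apply (4) to the identity
$$F\Big(\frac{k}{s-1-c},\frac{k-1}{s-1-c}\Big)=\frac{k}{s-c}.$$
Bound both terms by the inductive hypothesis, except that for $k=1$ the second term is $1=B(s-1,0)$. Pascal's rule and the monotonicity of $e_k$ give (14).

Suppose instead that $s-1<(k+1)c\le s$. By Lemma 6, the left side of (14) is at most $B(s,k+1)$. Each term of this sum is at most $(k+1)/(s-k)\le1/(c-1)$ times the next. Hence
$$B(s,k+1)\le\frac{c-1}{c-2}\binom s{k+1}=\frac{c-1}{c-2}\cdot\frac{s(s-1)}{k(k+1)}\binom{s-2}{k-1}.$$
Here $s(s-1)\le(k+1)^2c(c+\frac12)$. Also $s-c-i\ge k(c-2)$ for $0\le i\le k-2$, so
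$$\binom{s-2}{k-1}\Big/\binom{s-c}{k-1}=\prod_{i=0}^{k-2}\Big(1+\frac{c-2}{s-c-i}\Big)\le\Big(1+\frac1k\Big)^{k-1}.$$
Finally, $c(c+\frac12)(c-1)\le(c+2)^2(c-2)$ for $c\ge3$. This proves (14).

Now let $s,k,x,\tau$ be as in Theorem 4, so that $k\le s/2$. Put $c=s(1-k/x)=s\tau/(k+1)$. Then $x/s=k/(s-c)$ and $s\ge(k+1)c$.

*Case $c\ge3$.* We use (14), together with $\binom{s-c}{k-1}\le(k/x)^{k-1}\binom{s}{k-1}$. Writing $\theta=((k+1)/x)^{k-1}<e$, we get
$$e_kc^2\binom{s-c}{k-1}\le\theta\tau^2\,\frac{s^2}{(k+1)(s-k+1)}\binom sk\le\theta\tau^2\Big[\binom s{k+1}+3\binom sk\Big].$$
The last step uses $s^2\le(s+2k)(s-k)$. Further, $c\binom s{k-1}\le2\binom sk$ and $\binom s{k-1}\le\binom sk$, so
$$e_k(4c+4)\binom{s-c}{k-1}\le12e\binom sk .$$
Since $1+15e<42$, inequality (6) follows.

*Case $c<3$.* If $s\ge3(k+1)$, then monotonicity and (14) with $c=3$ give
$$N_s(x)\le B(s,k)+25e\binom s{k-1}\le35\,B(s,k),$$
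because $\binom s{k-1}\le\frac12\binom sk$. If $s<3(k+1)$, then Lemma 6 gives $N_s(x)\le B(s,k+1)\le4B(s,k)$. □

### B Proof of Inequality (5)

Fix $0<\eta\le\frac1{20}$ and put $\gamma=1+2\eta$. Define
$$\mu_1=2/\gamma,\qquad \mu_k=\mu_{k-1}\big(1-\gamma^2/k^2\big)\quad(k\ge2),$$
so that $0<\mu_k\le2$. Choose $r\ge10$ so large that
$$\gamma\Big(1-\frac1r\Big)\ge1+\eta,\qquad \frac\eta2\Big(\frac r2-1\Big)^{\eta/2}\ge18, \tag{15}$$
and let $R=8r$.

**Claim.** *Let $s\ge2$, $k\ge1$ and $0<w\le\frac12$, with $sw\le k+1+\eta$. Put $c=\max(0,\,s-k/w)$. Then*
$$n_s(w)+R\binom sk\;\ge\;Q:=\mu_k\binom{s-1}{k-1}c^2 .$$

We first check that the claim implies (5). Since $\prod_{j=2}^k(1-j^{-2})=\frac{k+1}{2k}$ and $\sum_{j\ge2}\frac1{j^2-1}=\frac34$,
$$\mu_k=\frac{k+1}{k\gamma}\prod_{j=2}^k\Big(1-\frac{\gamma^2-1}{j^2-1}\Big)\ge\frac{k+1}{k}\cdot\frac{1-\frac34(\gamma^2-1)}{\gamma}.$$
We may assume $\varepsilon<1$. Choose $\eta$ so that the last fraction is at least $1-\varepsilon$. For $w=x/s$ we have $c=s\tau/(k+1)$, and so
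$$Q\ge(1-\varepsilon)\,\tau^2\frac{s}{k+1}\binom sk\ge(1-\varepsilon)\,\tau^2\binom s{k+1}.$$

**Proof of the claim.** We use induction on $s$, for all $k$ at once. The bound on $sw$ gives $c\le(1+\eta)s/(k+1)$, and hence
$$Q\le\frac{8s}{k+1}\binom sk. \tag{16}$$
This proves the claim when $s\le r(k+1)$, which includes $s=2$.

So assume $s>r(k+1)$, and put $m=s-1$. Then $c\le2m/(k+1)$. By (2) we can write $n_s(w)=n_a+n_b$, where $a=w_m(n_a)$ and $b=w_m(n_b)$ satisfy $b\le a$ and $w\le F(a,b)\le a$.

We need one consequence of (11). For $j\in\{k,k+1\}$ and any $n$,
$$m\,w_m(n)>j+\eta\quad\Longrightarrow\quad n\ge18\binom mj. \tag{17}$$
Indeed, $\Phi_m(-\frac12)\ge0$ by Lemma 7, so the monotonicity and log-concavity of $C_m$ give
$$n\ge\Phi_m(j+\eta)\ge\frac\eta2\,C_m\Big(j+\frac\eta2\Big)\ge\frac\eta2\Big(\frac{m-j}{j+1}\Big)^{\eta/2}\binom mj .$$
As $(m-j)/(j+1)\ge r/2-1$, (17) follows from (15).

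*Case 1: $ma>k+1+\eta$.* By (16), the assumption $s>10(k+1)$, and (17),
$$Q\le\frac{8s^2}{(s-k)(s-k-1)}\binom m{k+1}\le10\binom m{k+1}\le n_a .$$

*Case 2: $mb>k+\eta$.* Since $a\ge w$, we have $n_a\ge n_m(w)$. The inductive hypothesis for the same $w$ and $k$ gives
$$n_a+R\binom sk\ge\mu_k\binom{m-1}{k-1}(c^2-2c).$$
The right side falls short of $Q$ by
$$\mu_k\,c\binom{m-1}{k-1}\Big[2+\frac{c(k-1)}{s-k}\Big].$$
Here $\mu_k\le2$, $\;c\binom{m-1}{k-1}\le2\binom mk$, and the bracket is at most $4.5$. So the shortfall is at most $18\binom mk$, which is at most $n_b$ by (17).

*Case 3: $ma\le k+1+\eta$ and $mb\le k+\eta$.* Put
$$p=\frac{k-1}{m},\qquad a'=\max\Big(a,\frac km\Big),\qquad b'=\max(b,p),\qquad c_a=m-\frac k{a'} .$$
We have
$$n_a+R\binom mk\ge\mu_k\binom{m-1}{k-1}c_a^2. \tag{18}$$
This is the inductive hypothesis if $a'=a$, and otherwise $c_a=0$.

A direct computation gives $s-k/F(a',b')=(1-b')c_a+mb'-(k-1)$, which is nonnegative. Since $F(a',b')\ge w$,
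$$c\le(1-b')c_a+mb'-(k-1). \tag{19}$$

Suppose that $k=1$, so $b'=b$. If $b=0$, then (18) and (19) prove the claim. If $b>0$, then $n_b\ge m$ by (3). Since $(1-b)^2+b(2-b)=1$, the Cauchy–Schwarz inequality and (19) give
$$c^2\le c_a^2+\frac{bm^2}{2-b}.$$
We have $mb\le1+\eta$ and $b/2\le1/r$. So (15) gives $\mu_1bm^2/(2-b)\le m\le n_b$. Adding (18) proves the claim.

Suppose now that $k\ge2$, and put $c_b=m-(k-1)/b'$. Then (19) reads $c\le(1-b')c_a+b'c_b$. The argument for (18), with $k-1$ in place of $k$, gives
$$n_b+R\binom m{k-1}\ge\mu_{k-1}\binom{m-1}{k-2}c_b^2 .$$
Add this to (18) and write $\lambda=\mu_k/\mu_{k-1}=1-\gamma^2/k^2$. We obtain
$$n_s(w)+R\binom sk\ge\mu_k\binom m{k-1}\Big[(1-p)c_a^2+\frac p\lambda\,c_b^2\Big].$$
By Cauchy–Schwarz, the bracket is at least $c^2$ provided that
$$\frac{(1-b')^2}{1-p}+\frac{\lambda b'^2}{p}\le1 .$$
The left side equals
$$1+\frac{(b'-p)^2}{p(1-p)}-\frac{\gamma^2b'^2}{k^2p},$$
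so the condition is $(1-p/b')^2\le\gamma^2(1-p)/k^2$.

Since $k-1\le mb'\le k+\eta$, we have $0\le1-p/b'\le(1+\eta)/k$. Since $p\le1/r$, (15) gives $(1+\eta)^2\le\gamma^2(1-p)$. The condition therefore holds, and the claim is proved. □
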